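# Random Collocation Beats Every Deterministic Design: Optimal Monte Carlo Rates for Physics-Informed Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed kernel methods enforce a differential equation at $m$ points, often drawn at random. For a second-order elliptic problem in dimension $d$ with solution in $H^s$, classical collocation theory gives the rate $m^{-(s-2)/d}$. No deterministic solver that evaluates the source $m$ times does better in the worst case. We prove that Matérn kernel collocation at independent uniform points breaks this barrier. For every fixed solution, its root mean square error is of order $m^{-(s-1)/d}$ in $H^1$ for all $d\ge2$, and $m^{-(s-2)/d-1/2}$ in $L^2$ for $d=2,3$, up to logarithms. These exponents are optimal among all randomized solvers. No sample splitting, control variate or Green's function is needed. With a fixed choice of ridge and boundary weight, the result covers noisy sources and misspecified solutions down to $H^2$. For exact collocation it extends to semilinear equations.

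**Keywords:** physics-informed machine learning, kernel collocation, random design, Monte Carlo methods, information-based complexity

## 1 Introduction

Physics-informed learning solves a partial differential equation (PDE) by penalizing its residual at finitely many points. Machine learning usually draws these points at random, whereas numerical analysis places them deterministically. Bona-Pellissier et al. (2026) studied the kernel version of this approach, called PIKS. They proved its consistency under random sampling, and found experimentally that it competes with finite elements for a given number of points. This raises a basic question: does random sampling cost accuracy, or can it improve accuracy?

The standard analysis bounds the residual and then applies a stability estimate. For a second-order equation with solution in $H^s$, this gives $m^{-(s-2)/d}$, even when the error is measured in $L^2$. Random points enter through their fill distance, so they look like a slightly inferior grid. No argument valid for all well-spread point sets can do better, because this rate is a lower bound for every deterministic solver.

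We show that random points are polynomially better, and that the standard estimator already exploits them. Its residual has an almost vanishing mean at low frequencies, and its fluctuations cancel when the equation is solved. The table gives worst-case rates over the unit ball of $H^s$ for exact data, up to logarithms.

| Norm | Deterministic lower bound | PIKS at random points | Randomized lower bound |
|---|---|---|---|
| $H^1$, $d\ge2$ | $m^{-(s-2)/d}$ | $m^{-(s-1)/d}$ | $m^{-(s-1)/d}$ |
| $L^2$, $d=2,3$ | $m^{-(s-2)/d}$ | $m^{-(s-2)/d-1/2}$ | $m^{-(s-2)/d-1/2}$ |

Sections 2 and 3 describe the problem and the estimator. Section 4 states the results, which are proved in the appendices. The contributions are the following.

1. We prove the rates in the middle column on smooth bounded domains, with variable coefficients and sampled boundary conditions (Theorem 1). Classical symmetric collocation without regularization is included.
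2. We cover misspecification. In dimensions two and three, one parameter choice gives the optimal $L^2$ exponent for all smoothness levels from $H^2$ up to that of the kernel, with or without source noise.
3. We obtain the same improved rates for the kernel solver of Chen et al. (2021) on monotone semilinear equations (Theorem 3).

## 2 Solving elliptic equations from random samples

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain and let $\mathcal D$ be a second-order linear differential operator. The target $u^*\in H^s(\Omega)$, $s\ge2$, has source $q^*=\mathcal Du^*$. We observe

$$y_i=u^*(x_i),\quad 1\le i\le n,\qquad\qquad w_j=q^*(z_j)+\eta_j,\quad 1\le j\le m.$$

The $x_i$ are uniform on $\partial\Omega$ and the $z_j$ are uniform in $\Omega$. The $\eta_j$ are identically distributed and centered, with variance $\sigma^2\ge0$. All these variables are independent. Boundary values are understood as traces.

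### 2.1 Related settings

**Kernel collocation.** Symmetric collocation for PDEs goes back to Fasshauer (1997) and Franke and Schaback (1998). Giesl and Wendland (2007) proved Sobolev error bounds, which Batlle et al. (2025) extended to nonlinear equations. For a kernel of smoothness $\tau$, these have order $\tau-2$ in the fill distance. The loss of two orders also appears in recent multiscale methods (Avesani et al., 2026). Greedy point selection (Wenzel et al., 2022; Leroux et al., 2026) is deterministic, so the barrier applies to it.

**Learning rates.** Bona-Pellissier et al. (2026) prove consistency for $H^2$ solutions with bounded data, and rates of at best $\min(n,m)^{-1/3}$ under source conditions. Doumèche et al. (2024), Brogat-Motte et al. (2026) and Doumèche (2026) quantify how physical information helps regression from noisy interior values. Lu et al. (2022) study elliptic equations with noisy sources. These works concern statistical rates, rather than a separation from deterministic solvers.

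**Randomized complexity.** It is known that randomization can help. Bakhvalov (1959) showed this for integration. Heinrich (2006, 2009) showed it for elliptic equations and for approximation in negative Sobolev norms, and these are the closest results to ours. Their algorithms are built for the purpose: they correct an approximation by Monte Carlo sampling of its residual, as do Krieg et al. (2022) for integration. For integrals, gains without sample splitting appear in Yakowitz et al. (1978), Portier and Segers (2019) and Leluc et al. (2025). They are related to the plug-in property of Bickel and Ritov (2003). Our contribution is to show that the standard kernel PDE solver attains the randomized exponents.

**Techniques.** We use weighted resolvent estimates in the manner of Combes and Thomas (1973). Decay of kernel Lagrange functions on quasi-uniform points was proved by Hangelbroek et al. (2010). Combining moment bounds on Green's functions with a variance inequality comes from stochastic homogenization (Gloria and Otto, 2011; Marahrens and Otto, 2015). Our bias estimate uses commutators in the spirit of Beals (1977).

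## 3 The estimator

Let $K$ be a Matérn kernel on $\mathbb R^d$ of index $\tau-d/2$ and fixed length scale $\ell_0$. Its reproducing kernel Hilbert space is $\mathcal H=H^\tau(\mathbb R^d)$, normalized so that

$$\|u\|_{\mathcal H}^2=\langle Bu,u\rangle,\qquad B=(1-\ell_0^2\Delta)^\tau.$$

For $\lambda,\gamma>0$, define

$$\hat u=\operatorname*{arg\,min}_{u\in\mathcal H}\ \frac\gamma n\sum_{i=1}^n\big(u(x_i)-y_i\big)^2+\frac1m\sum_{j=1}^m\big(\mathcal Du(z_j)-w_j\big)^2+\lambda\|u\|_{\mathcal H}^2.\tag{1}$$

For $\gamma=1$ this is the original PIKS estimator. A relative weight between the two losses is also used by Brogat-Motte et al. (2026). For $\lambda=0$, we let $\hat u$ be the function of least norm that matches all the data. This is symmetric collocation. In both cases $\hat u$ is computed from one linear system of size $n+m$.

## 4 Theoretical analysis

### 4.1 Assumptions

**Assumption 1 (Equation).** The boundary $\partial\Omega$ is smooth. The operator $\mathcal D$ has real coefficients in $C^\infty(\overline\Omega)$ and principal part $-\sum a^{ij}\partial_i\partial_j$, with $(a^{ij})$ uniformly positive definite. Zero is not a Dirichlet eigenvalue.

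This is the elliptic boundary-value setting of Bona-Pellissier et al. (2026).

**Assumption 2 (Kernel and sample sizes).** The number $t=\tau-2$ is an integer larger than $d/2$, and $m^{1-1/d}\le n\le m$.

The inequality $t>d/2$ is exactly what makes $u\mapsto\mathcal Du(z)$ bounded on $\mathcal H$. The boundary points may be a vanishing fraction of the sample.

**Assumption 3 (Parameters).** For a fixed $c_0\ge1$, one of the following holds.

- **(W) Well-specified regime.** We have $s=\tau$, $\sigma=0$ and $0\le\lambda\le c_0\min\big(m^{-2t/d},\,\gamma m^{-(2t+3)/d}\big)$.
- **(U) Universal regime.** We have $2\le s\le\tau$ and $\sigma\ge0$. Both $\lambda m^{2t/d}$ and $\gamma m^{-3/d}$ lie in $[1/c_0,c_0]$.

Constants implicit in $\lesssim$, and exponents denoted by $c$, depend only on $\Omega,\mathcal D,K,s,c_0$. Throughout, $m$ exceeds a threshold with the same dependence.

### 4.2 Main result

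Write $\operatorname{err}_k=\big(\mathbb E\|\hat u-u^*\|_{H^k(\Omega)}^2\big)^{1/2}$.

**Theorem 1.** *Under Assumptions 1–3, let $u^*\in H^s(\Omega)$ and $S=m^{-(s-2)/d}\|u^*\|_{H^s(\Omega)}+\sigma$. Then*

$$\operatorname{err}_2\lesssim(\log m)^cS,\qquad \operatorname{err}_1\lesssim m^{-1/d}(\log m)^cS,\qquad 
\operatorname{err}_0\lesssim\begin{cases}m^{-1/2}S,&d=2,\\ m^{-3/(2d)}(\log m)^cS,&d\ge3.\end{cases}\tag{2}$$

The proof is in Appendices B and C. The quantity $S$ bounds the residual, up to logarithms. The negative powers of $m$ in (2) are the gain from random sampling.

**Example (Matérn-5/2 in three dimensions).** Here $\tau=4$. Fill-distance theory gives $m^{-2/3}$ for exact collocation. At random points, Theorem 1 gives $m^{-1}$ in $H^1$ and $m^{-7/6}$ in $L^2$, up to logarithms.

**Example (No source condition).** Take $s=2$ and $d\le3$, so that the source is an arbitrary $L^2$ function. In regime (U), the $L^2$ error is of order $m^{-1/2}(\|u^*\|_{H^2}+\sigma)$, with a logarithmic factor if $d=3$. Thus consistency holds at a uniform, essentially parametric rate. The same $\lambda$ and $\gamma$ give the faster rates when the source is smoother and the noise smaller.

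### 4.3 Comparison with all other solvers

A *solver with budget $m$* knows $\Omega$, $\mathcal D$ and the exact boundary values. It evaluates the source at no more than $m$ sequentially chosen points, and may use unlimited computation. This includes finite differences, finite elements with numerical quadrature of the load, and physics-informed neural networks. Let $\mathcal U_s$ be the set of $u\in C^\infty(\overline\Omega)$ that vanish on $\partial\Omega$ and satisfy $\|u\|_{H^s}\le1$.

**Theorem 2.** *Under Assumption 1, let $s\ge2$ and $k\in\{0,1,2\}$. With exact data, every solver with budget $m$ satisfies*

$$\sup_{u^*\in\mathcal U_s}\operatorname{err}_k\gtrsim\begin{cases}m^{-(s-2)/d}&\text{if it is deterministic,}\\ m^{-(s-2)/d-\min\{1/2,\,(2-k)/d\}}&\text{if it is randomized.}\end{cases}$$

*With Gaussian noise of level $\sigma\le1$, the randomized bound still holds, and the supremum is also $\gtrsim\sigma m^{-1/2}$.*

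These bounds follow from Bakhvalov's classical argument, included in Appendix D. They show that, for exact data, the exponents in (2) are optimal in $H^1$ and $H^2$ for all $d$. In $L^2$ they are optimal for $d=2,3$, with or without noise. The comparison concerns worst-case guarantees: a grid may do well on particular sources.

### 4.4 Semilinear equations

Now let $q^*=\mathcal Du^*+\Gamma(u^*)$, where $\Gamma\in C^\infty(\mathbb R)$ is nondecreasing. Following Chen et al. (2021), let $\hat u$ be any measurable choice of a global minimizer of

$$\|u\|_{\mathcal H}\quad\text{subject to}\quad u(x_i)=u^*(x_i),\qquad \mathcal Du(z_j)+\Gamma(u(z_j))=q^*(z_j).\tag{3}$$

A minimizer exists for $u^*\in H^\tau(\Omega)$, since the feasible set is nonempty and weakly closed.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $\mathcal D$ is coercive on $H_0^1(\Omega)$ and that $\|u^*\|_{H^\tau(\Omega)}\le L$. Then the solution of (3) satisfies (2) with $S=m^{-(\tau-2)/d}$ and constants depending also on $\Gamma$ and $L$.*

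### 4.5 Outline of the proof

In terms of the source $q=\mathcal Du$, PIKS is a regression with a nonlocal, variable-coefficient penalty. We first study a periodic version of this regression.

Each observation has a localized influence, even when points nearly coincide or leave large holes. This controls the variance.

For the bias, translating the estimator is equivalent in law to translating the coefficients of the equation. Derivatives of the *averaged* resolvent therefore fall on smooth coefficients and cost $O(1)$ rather than $m^{1/d}$. This plays the role of Galerkin orthogonality, which collocation lacks.

Finally, we show that the actual estimator differs from the periodic one by a boundary layer of width $m^{-1/d}$.

## 5 Conclusions

Independent sampling lets kernel collocation converge faster than any deterministic solver can guarantee with the same number of source evaluations. The resulting exponents are optimal in the energy norm, and in $L^2$ in dimensions two and three.

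Several questions remain open. We do not know which logarithmic factors in (2) are needed. For $d\ge4$, the boundary layer leaves a gap of $m^{1/(2d)}$ between our upper and lower bounds in $L^2$. Gaussian kernels, non-integer $\tau$, noisy boundary values and evolution equations are not covered. Our results count evaluations, and do not address the cost of the linear solve.

## Appendix A. Notation and basics

After a dilation and a translation, which change only constants, we assume $\overline\Omega\subset(0,1)^d$. We also regard $\Omega$ as a subset of $\mathbb T=\mathbb R^d/\mathbb Z^d$. Norms without a stated domain are taken on $\mathbb T$. Put $h=1/\lceil m^{1/d}\rceil$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Note that $t\ge2$ and $2t\ge d+1$. The standard results (R1)–(R5) are stated in Appendix E.

**The penalty.** Extend $\mathcal D$ to a smooth elliptic operator on $\mathbb T$. Fix $\beta$ so large that $\mathcal L=\mathcal D+\beta$ is coercive, and set

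$$P=(\mathcal L^*)^{-1}B\mathcal L^{-1},\qquad P_h=h^{2t}P.$$

By (R3), $P$ is a symmetric pseudodifferential operator of order $2t$, and $\langle Pq,q\rangle\asymp\|q\|_{H^t}^2$.

**Scaled norms.** Let $\|\cdot\|_{H^a}$ have Fourier weight $\langle\xi\rangle^a$, and let $\|\cdot\|_\pm$ have weight $\langle h\xi\rangle^{\pm t}$. These last two norms are dual, and

$$\|q\|_-\le\|q\|_{L^2}\le\|q\|_+,\qquad h^t\|q\|_{H^t}\le\|q\|_+\lesssim\|q\|_{L^2}+h^t\|q\|_{H^t},\qquad\|\delta_z\|_-\lesssim h^{-d/2}.$$

By the Leibniz rule and duality, multiplication by $f$ has norm $\lesssim\max_{|\alpha|\le t}h^{|\alpha|}\|\partial^\alpha f\|_\infty$ for both.

**Cells.** Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{k\in\mathbb Z^d}\chi(\cdot-k)^2=1$. For $k\in(\mathbb Z/h^{-1}\mathbb Z)^d$, set $\chi_k=\chi(\cdot/h-k)$ and $|q|_k^\pm=\|\chi_kq\|_\pm$. Distances between indices are periodic. Bounded overlap and duality give $\|q\|_\pm^2\asymp\sum_k(|q|_k^\pm)^2$.

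For an operator $Q$ between these spaces, let $|Q|_{kl}$ be the norm of $\chi_kQ\chi_l$. Inserting $\sum\chi_j^2=1$ gives $|QQ'|_{kl}\le\sum_j|Q|_{kj}|Q'|_{jl}$. If $|Q|_{kl}$ is bounded by a summable function of $k-l$, then $Q$ is bounded, by Young's inequality. We use

$$\kappa(k)=\langle k\rangle^{-d-1/2},\qquad\textstyle\sum_k\kappa(k)\lesssim1,\qquad\kappa*\kappa\lesssim\kappa.$$

Any fixed pseudodifferential operator $Q$ of order $2t$ satisfies, from $\|\cdot\|_+$ to $\|\cdot\|_-$,

$$|h^{2t}Q|_{kl}\lesssim\langle k-l\rangle^{-d-2t}.\tag{4}$$

For nearby cells this follows from boundedness from $H^t$ to $H^{-t}$. For separated cells, (R3) bounds the kernel by $h^{2t}(h|k-l|)^{-d-2t}$, and each cell has volume $O(h^d)$.

## Appendix B. The periodic problem

### B.1 Designs and locality

Call independent points $z_1,\dots,z_M\in\mathbb T$ an *admissible design* if, for a fixed constant $A$, we have $M\le Am$, each density is at most $A$, and the sum of the densities is at least $m/A$. Deleting up to three points preserves admissibility with constant $2A$.

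A nonnegative function $\Theta$ of the point set is *tame* if it does not increase when points are added, and each of its moments is bounded uniformly over admissible designs with a given $A$. Products of tame variables are tame. So are their sums with nonnegative summable deterministic coefficients. Below, $\Theta$ may change from line to line and depend on cell indices, always with uniform moment bounds.

Suppose first that $\lambda>0$. Define

$$\theta=\frac{h^{2t}}{m\lambda},\qquad\nu q=\theta\sum_{j\le M}q(z_j)\delta_{z_j},\qquad C=(P_h+\nu)^{-1}.$$

We have $\theta\gtrsim h^d$ in both regimes, and $\theta\asymp h^d$ in (U). Hence

$$\langle(P_h+\nu)q,q\rangle\gtrsim\mathcal E(q):=h^{2t}\sum_{|\alpha|\le t}\int_{\mathbb T}|\partial^\alpha q|^2+h^d\sum_jq(z_j)^2.\tag{5}$$

Fix a large integer $J$. Let $R_k$ be the least integer $R\in[2,1/h]$ such that the cube $Q_k$ of side $Rh$ centered at $hk$ has a design point in each of its $J^d$ congruent subcubes. If there is none, set $R_k=2/h$ and $Q_k=\mathbb T$. For integers $2\le R\le1/h$, we have $\mathbb P(R_k>R)\le J^de^{-cR^d}$. Thus $R_k$ is tame, and every moment of $\max_kR_k$ is at most polylogarithmic in $m$.

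Rescaling (R1) from the unit cube, and interpolating the intermediate derivatives, gives

$$(|q|_k^+)^2\lesssim R_k^{2t}\,\mathcal E(q;Q_k),\tag{6}$$

where the integrals and the sum in $\mathcal E$ are restricted to $Q_k$. If $R_k=2/h$, this is immediate.

**Lemma 1 (Locality).** *Let $\omega=\langle f/h\rangle$, where $f$ ranges over a bounded set of smooth vector-valued functions on $\mathbb T$, and write $\omega_k=\omega(hk)$. Let $\epsilon\in\{0,\frac18\}$, $0\le a\le2t-\frac14$ and $\Theta_\omega=1+\max_k\omega_k^{-2\epsilon}R_k^{4t}$. Then*

$$\|\omega^{a-\epsilon}CF\|_+\lesssim\Theta_\omega^c\,\|\omega^{a+\epsilon}F\|_-.\tag{7}$$

*In particular, with tame $\Theta$,*

$$|C|_{kl}\le\Theta\,\kappa(k-l).\tag{8}$$

*Proof.* For real $a$ and $|\alpha|\ge1$, we have $h^{|\alpha|}|\partial^\alpha\omega^a|\lesssim\omega^{a-1}$. Therefore $|\omega_k-\omega_l|\lesssim|k-l|$ and $\|\omega^aq\|_\pm^2\asymp\sum_k\omega_k^{2a}(|q|_k^\pm)^2$.

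For every $x$,

$$\sum_{k:\,x\in Q_k}R_k^{-d-1}\lesssim\sum_k\langle k-x/h\rangle^{-d-1}\lesssim1.$$

Since $2t+d+1\le4t$, summing (6) gives $\|\omega^{-\epsilon}q\|_+^2\lesssim\Theta_\omega\mathcal E(q)$. For $q=CF$, (5) gives $\mathcal E(q)\lesssim\|\omega^\epsilon F\|_-\|\omega^{-\epsilon}q\|_+$. This proves (7) for $a=0$, with $c=1$.

Multiplication commutes with $\nu$, so

$$\omega^aq=C\big(\omega^aF+[P_h,\omega^a]q\big).\tag{9}$$

Near cell $k$, the multiplier $\omega^a-\omega_k^a$ has norm $\lesssim\omega_k^{a-1}$. Also $|\omega_k^a-\omega_l^a|\lesssim|k-l|\max(\omega_k,\omega_l)^{a-1}$. With (4) and $\omega_k/\omega_l\lesssim\langle k-l\rangle$, these give

$$\omega_k^\epsilon\,\big|[P_h,\omega^a]\big|_{kl}\lesssim\langle k-l\rangle^{1-d-2t}\max(\omega_k,\omega_l)^{a-1+\epsilon}\lesssim\langle k-l\rangle^{1-d-2t+(a-1+\epsilon)_+}\,\omega_l^{a-1+\epsilon}.$$

The power of $\langle k-l\rangle$ is summable because $a+\epsilon<2t$. Applying the case $a=0$ to (9) yields

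$$\|\omega^{a-\epsilon}q\|_+\lesssim\Theta_\omega\big(\|\omega^{a+\epsilon}F\|_-+\|\omega^{a-1+\epsilon}q\|_+\big).$$

The last norm is controlled by the left side with $a$ replaced by $(a-\frac34)_+$. Finitely many iterations prove (7).

For (8), take $f(x)=(e^{2\pi ix_j}-e^{2\pi ihl_j})_{j\le d}$, so that $\omega_k\asymp\langle k-l\rangle$. Take $\epsilon=\frac18$ and $a=2t-\frac14$. Then $\Theta_\omega$ is tame, since $\sum_k\langle k-l\rangle^{-N/4}\mathbb ER_k^{4tN}\lesssim1$ for each $N>4d$. Apply (7) to $\chi_lF$ and use $a-\epsilon\ge d+\frac12$. ∎

### B.2 The influence of one observation

Let $q^*\in H^{s-2}(\mathbb T)$, $w_j=q^*(z_j)+\eta_j$, and

$$\tilde q=\operatorname*{arg\,min}_{q\in H^t}\ \frac1m\sum_{j\le M}\big(q(z_j)-w_j\big)^2+\lambda\langle Pq,q\rangle.\tag{10}$$

In this appendix, $S=h^{s-2}\|q^*\|_{H^{s-2}}+\sigma$. For fixed $a\in[0,2]$, set

$$g_a=h^a\ \ (a<d/2),\qquad g_a=h^{d/2}\sqrt{\log m}\ \ (a=d/2),\qquad g_a=h^{d/2}\ \ (a>d/2).$$

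Every Fourier coefficient of $\chi_k^2q$ is $\lesssim h^{d/2}|q|_k^+$. Using this for $|\xi|\le1/h$, and Parseval's identity for higher frequencies, gives

$$\|q\|_{H^{-a}}\lesssim g_a\sum_k|q|_k^+.\tag{11}$$

**Lemma 2.** *For an admissible design, let $\tilde q^{(j)}$ be the minimizer of (10) with observation $j$ deleted. Then*

$$\mathbb E\|\tilde q-q^*\|_{L^2}^2\lesssim S^2,\qquad\mathbb E\|\tilde q-\tilde q^{(j)}\|_{H^{-a}}^2\lesssim g_a^2S^2/m.$$

*Proof.* Choose $q_0$ with $\|q_0-q^*\|_{L^2}+h^t\|q_0\|_{H^t}\lesssim S$. In (U), truncate the Fourier series of $q^*$ at $1/h$. In (W), take $q_0=q^*$. Put $e_j=w_j-q_0(z_j)$, which vanishes in (W). The normal equation is

$$\tilde q-q_0=CF,\qquad F=-P_hq_0+\theta\sum_je_j\delta_{z_j}.$$

Define

$$S_l^2=(|P_hq_0|_l^-)^2+\int_{\operatorname{supp}\chi_l}\big((q^*-q_0)^2+\sigma^2\big).$$

Since $\|P_hq_0\|_-\lesssim h^t\|q_0\|_{H^t}$, we have $\sum_lS_l^2\lesssim S^2$. We claim that every tame $\Theta$ satisfies

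$$\mathbb E\big[\Theta\,(|F|_l^-)^2\big]\lesssim S_l^2.\tag{12}$$

Indeed, the atomic part of $F$ contributes $\lesssim h^{d/2}\sum_j|e_j|\mathbf 1\{z_j\in\operatorname{supp}\chi_l\}$ to $|F|_l^-$. Expand the square. In term $(j,j')$, bound $\Theta$ by its value without $z_j,z_{j'}$, which is independent of those observations. The diagonal terms contribute $\lesssim h^dMS_l^2$. By Cauchy–Schwarz, the others contribute $\lesssim h^{2d}M^2S_l^2$. This proves (12).

By (8) and Minkowski's inequality, $\mathbb E(|CF|_k^+)^2\lesssim\big(\sum_l\kappa(k-l)S_l\big)^2$. Summing over $k$ proves the first assertion.

For the second, let $C',\nu',F'$ be defined without observation $j$. Let $hl$ be the grid point nearest to $z_j$, and put

$$p^2=\langle\delta_{z_j},C'\delta_{z_j}\rangle>0,\qquad\psi=C'\delta_{z_j}/p.$$

Then $(\tilde q^{(j)}-q_0)(z_j)=p\langle F',\psi\rangle$. The rank-one update formula gives

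$$\tilde q-\tilde q^{(j)}=\frac{p\,e_j-p^2\langle F',\psi\rangle}{\theta^{-1}+p^2}\,\psi.\tag{13}$$

The coefficient of $\psi$ is at most $\sqrt\theta\,|e_j|+|\langle F',\psi\rangle|$ in absolute value.

We next localize $\psi$, without any lower bound on $p$. By (5), $\mathcal E(\psi)\lesssim1$ for the reduced design, so (6) gives $|\psi|_k^+\le\Theta$. Let $\varphi$ be a smooth cutoff at scale $h$, equal to one on $\operatorname{supp}\chi_l$. Since $(1-\varphi)\delta_{z_j}=0$,

$$\psi=\varphi\psi-C'[P_h,\varphi]\psi.$$

The block $(k,k')$ of the commutator vanishes unless $k$ or $k'$ is within bounded distance of $l$. By (4), its norm is therefore $\lesssim\kappa(k-l)\kappa(k'-l)$. Now (8) gives

$$|\psi|_k^+\le\Theta\,\kappa(k-l),$$

where $\Theta$ is a tame function of the reduced design that depends on $z_j$ only through $l$.

Consequently $\|\psi\|_{H^{-a}}\le\Theta g_a$ by (11), and $|\langle F',\psi\rangle|\le\sum_k\Theta\kappa(k-l)|F'|_k^-$. Apply (12) to the reduced design. Since $\theta e_j^2\lesssim h^de_j^2$ in both regimes, (13) yields

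$$\mathbb E\big[\|\tilde q-\tilde q^{(j)}\|_{H^{-a}}^2\,\big|\,z_j,w_j\big]\lesssim g_a^2\Big[h^de_j^2+\Big(\sum_k\kappa(k-l)S_k\Big)^2\Big].$$

Each value of $l$ has probability $\lesssim h^d$, and $\mathbb Ee_j^2\lesssim S^2$. Averaging completes the proof. ∎

### B.3 The bias

**Lemma 3.** *Suppose that the points of the admissible design are uniform on $\mathbb T$. Then $\bar C=\mathbb EC$ is bounded on $H^r(\mathbb T)$ for every real $r$, uniformly in $m$ and $\lambda$. Moreover,*

$$\|\mathbb E\tilde q-q^*\|_{H^{-a}}\lesssim h^{s-2+a}\|q^*\|_{H^{s-2}},\qquad0\le a\le2.$$

*Proof.* Let $T_y$ be translation by $y$, and let $P_h^y=T_y^{-1}P_hT_y$. The translated design has the same law as the original, so

$$\bar C(y):=T_y^{-1}\bar CT_y=\mathbb E\,(P_h^y+\nu)^{-1}.\tag{14}$$

The map $y\mapsto P_h^y$ is smooth in the operator norm from $H^t$ to $H^{-t}$, because it only translates the coefficients of $\mathcal L$. Its derivatives at zero are $h^{2t}$ times iterated commutators of $P$ with partial derivatives. These commutators have order $2t$, so (4) applies to them.

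The inverses in (14) have norm $\lesssim h^{-2t}$ from $H^{-t}$ to $H^t$ for every design. We may therefore differentiate under the expectation. Each $\partial_y^\alpha\bar C(0)$ is a finite linear combination of terms

$$\mathbb E\,[CD_1C\cdots D_jC],\qquad|D_i|_{kl}\lesssim\kappa(k-l).$$

By (8), Hölder's inequality and $\kappa*\kappa\lesssim\kappa$, the blocks of each term are $\lesssim\kappa(k-l)$. Thus $\|\partial_y^\alpha\bar C(0)\|_{L^2\to L^2}\lesssim1$ for each fixed $\alpha$.

Differentiating $T_y^{-1}\bar Cq=\bar C(y)T_y^{-1}q$ at zero shows that $\bar C$ is bounded on $H^r$ for integers $r\ge0$. Symmetry and interpolation extend this to all real $r$.

For $q^*\in H^t$, the normal equation gives $\mathbb E\tilde q-q^*=-\bar CP_hq^*$. Hence

$$\|\mathbb E\tilde q-q^*\|_{H^{s-2-2t}}\lesssim h^{2t}\|q^*\|_{H^{s-2}}.$$

The noise does not affect the mean, so Lemma 2 with $\sigma=0$ also gives

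$$\|\mathbb E\tilde q-q^*\|_{L^2}\lesssim h^{s-2}\|q^*\|_{H^{s-2}}.$$

The bias is linear in $q^*$, so this last bound extends the preceding one to $H^{s-2}$ by density. Since $a\le2\le2t-(s-2)$, the interpolation inequality between the two norms proves the claim. ∎

### B.4 A prescribed number of points in the domain

**Proposition 4.** *Let $M=\lceil m/|\Omega|\rceil$. Draw $m$ points uniformly in $\Omega$ and $M-m$ uniformly in $\mathbb T\setminus\Omega$. Then*

$$\big(\mathbb E\|\tilde q-q^*\|_{H^{-a}}^2\big)^{1/2}\lesssim g_aS,\qquad0\le a\le2.\tag{15}$$

*Proof.* For $M$ uniform points on $\mathbb T$, Lemma 2 and (R4) bound the variance by a constant times $g_a^2S^2$. Lemma 3 bounds the bias, since $h^a\le g_a$. Thus (15) holds for this design.

Up to ordering, this design is a mixture of the designs $Z_i$ having exactly $i$ points in $\Omega$, with $i$ binomial. By Chebyshev's inequality, $|i-m|\le\sqrt M+1$ with probability at least $3/4$. So (15) holds for some $Z_i$ in this range.

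All designs in this range are admissible. Passing from $Z_i$ to $Z_{i\pm1}$ deletes one observation and adds another. By Lemma 2, this changes the left side of (15) by $O(g_aS/\sqrt m)$. We reach $Z_m$ in $O(\sqrt m)$ steps. ∎

**The case $\lambda=0$.** All estimates in regime (W) are uniform as $\lambda\downarrow0$. For distinct points, the Woodbury formula shows that $C$ converges in norm. The limit maps $F$ to the unique $q$ such that

$$q(z_j)=0\ \text{ for all }j,\qquad P_hq-F\in\operatorname{span}\{\delta_{z_j}\}.\tag{16}$$

Likewise, $\tilde q$ converges to the interpolant minimizing $\langle Pq,q\rangle$. Thus Lemma 1 and, by Fatou's lemma, Proposition 4 hold for $\lambda=0$.

## Appendix C. Proof of Theorems 1 and 3

We prove the two theorems together. For Theorem 1, put $\Gamma=0$. For Theorem 3, use regime (W) with $\lambda=0$. From now on, $S$ has the value given in the relevant theorem. Let $\Phi(y)=\Gamma(y)-\beta y$, and define on $\Omega$

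$$\hat q=\mathcal D\hat u+\Gamma(\hat u)=\mathcal L\hat u+\Phi(\hat u).$$

Let $E$ be the extension operator from $\Omega$ in (R5). It is always applied to restrictions to $\Omega$.

### C.1 A priori bounds

In (W), put $u_0=Eu^*$. In (U), let $u_0$ be the truncation of $Eu^*$ to frequencies $|\xi|\le1/h$ on $\mathbb R^d$. Using the trace inequality in (R5) for the last bound, we have

$$h^t\|u_0\|_{\mathcal H}\lesssim S,\qquad\|u_0-u^*\|_{H^k(\Omega)}\lesssim h^{2-k}S\ \ (k=0,1,2),\qquad\|u_0-u^*\|_{L^2(\partial\Omega)}\lesssim h^{3/2}S.\tag{17}$$

Extend the source to $\mathbb T$ by $q^*=\mathcal LEu^*+E\Phi(u^*)$, and put $q_0=\mathcal LEu_0+E\Phi(u_0)$. Add $M-m$ independent observations of $q^*$ outside $\Omega$, as in Proposition 4, and define $\tilde q$ by (10). These observations are used only in the proof. Estimate (15) holds with the present $S$.

Let $h_Z$ and $h_X$ be the fill distances of the interior and boundary samples. Set

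$$R=\max\Big\{\max_kR_k,\ h_Z/h,\ n^{1/(d-1)}h_X\Big\},$$

$$\mathcal M^2=S^2+\frac1m\sum_{j\le M}\big(w_j-q_0(z_j)\big)^2+\frac{h^{-3}}n\sum_{i\le n}(u_0-u^*)(x_i)^2.$$

We write $X\preceq Y$ for the pathwise inequality $X\lesssim R^cY$.

A union bound over a cover by small balls shows that every moment of $R$ is at most polylogarithmic in $m$, also after one point is deleted. Each random summand of $\mathcal M^2$ depends on one observation, whose deletion can only increase $R$. By independence and (17), for each $c$ there is $c'$ such that

$$\mathbb E[R^c\mathcal M^2]\lesssim(\log m)^{c'}S^2.\tag{18}$$

Compare $\hat u$ with $u_0$, and $\tilde q$ with $q_0$, in their minimization problems. Under Assumption 3 this gives

$$h^{2t}\big(\|\hat u\|_{\mathcal H}^2+\|\tilde q\|_{H^t}^2\big)+\frac1m\sum_{j\le m}(\hat q-q_0)(z_j)^2+\frac1m\sum_{j\le M}(\tilde q-q_0)(z_j)^2+\frac{h^{-3}}n\sum_i(\hat u-u_0)(x_i)^2\lesssim\mathcal M^2.\tag{19}$$

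For $\lambda=0$ the three sums vanish. In the semilinear case $\|\hat u\|_{\mathcal H}\lesssim1$. Thus in both cases, by (R5),

$$h^t\|\Phi(\hat u)\|_{H^\tau(\Omega)}\lesssim\mathcal M,\qquad\|\Phi'(\hat u)\|_{H^\tau(\Omega)}\lesssim1.\tag{20}$$

Apply (6) on $\mathbb T$, and (R1) on $\Omega$ and on $\partial\Omega$. On the boundary, the smoothness is $\tau-\frac12=t+\frac32$. We obtain

$$\|\tilde q-q_0\|_{L^2}+\|\hat q-q_0\|_{L^2(\Omega)}\preceq\mathcal M,\qquad\|\hat u-u_0\|_{H^r(\partial\Omega)}\preceq h^{3/2-r}\mathcal M\quad(0\le r\le\tfrac32).\tag{21}$$

The boundary bounds for $r>0$ follow by interpolation between $L^2$ and $H^{t+3/2}$.

Let $V=\int_0^1\Gamma'\big(u_0+y(\hat u-u_0)\big)\,dy$. Then $0\le V\lesssim1$ and $(\mathcal D+V)(\hat u-u_0)=\hat q-q_0$. By (R2) and (21),

$$\|\hat u-u_0\|_{H^2(\Omega)}\preceq\mathcal M.\tag{22}$$

With (17) and (18), this proves the bound on $\operatorname{err}_2$.

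### C.2 The boundary layer

Fix $b\in C^\infty(\mathbb T)$, positive in $\Omega$ and negative outside $\overline\Omega$, with $|b|\asymp\operatorname{dist}(\cdot,\partial\Omega)$. Put $\omega=\langle b/h\rangle$. Let $\zeta_\ell=\zeta(b/\ell)$, where $\zeta$ is smooth, vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$.

**Lemma 5.** *If $Y\in H^{-t}(\mathbb T)$ and $\mathcal L^*Y=0$ in $\Omega$, then $\|b^tY\|_{L^2(\Omega)}\lesssim\|Y\|_{H^{-t}}$.*

*Proof.* Take a Whitney cover of $\Omega$ by balls $O_i$ of radii $r_i\asymp b$, whose doubles lie in $\Omega$ and have bounded overlap. Let

$$N_i=\sup\{\langle Y,\phi\rangle:\phi\in C_c^\infty(2O_i),\ \|\nabla^t\phi\|_{L^2}\le1\}.$$

The rescaled interior estimate in (R2) gives $r_i^t\|Y\|_{L^2(O_i)}\lesssim N_i$. Choose $\phi_i$ attaining at least $N_i/2$, and test $Y$ against finite sums $\sum N_i\phi_i$. Bounded overlap and Poincaré's inequality give $\sum N_i^2\lesssim\|Y\|_{H^{-t}}(\sum N_i^2)^{1/2}$. The claim follows. ∎

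**Proposition 6.** *We have $\|\omega^2(\hat q-\tilde q)\|_{L^2(\Omega)}\preceq\mathcal M$.*

*Proof.* **Step 1: multipliers.** The optimality conditions give $P\tilde q=\tilde\mu$ and

$$\langle\hat u,\phi\rangle_{\mathcal H}=\big\langle\hat\mu,(\mathcal L+\Phi'(\hat u))\phi\big\rangle\qquad\text{for all }\phi\in\mathcal H\text{ vanishing on }\partial\Omega.\tag{23}$$

For $\lambda>0$,

$$\hat\mu=\frac1{m\lambda}\sum_{j\le m}\big(w_j-\hat q(z_j)\big)\delta_{z_j},\qquad\tilde\mu=\frac1{m\lambda}\sum_{j\le M}\big(w_j-\tilde q(z_j)\big)\delta_{z_j}.$$

For $\lambda=0$, the coefficients are Lagrange multipliers. They exist because the linearized constraints are onto: derivatives up to order two can be prescribed freely at distinct points.

Given $f\in H^t(\mathbb T)$, solve $(\mathcal D+\Gamma'(\hat u))\phi=f$ in $\Omega$ with zero boundary values. By (R2), $\|\phi\|_{H^2(\Omega)}\lesssim\|f\|_{L^2}$. By (20) and (R5), multiplication by $\Gamma'(\hat u)$ is bounded on $H^k(\Omega)$ for $0\le k\le t$. Iterating elliptic regularity gives $\|\phi\|_{H^\tau(\Omega)}\lesssim\|f\|_{H^t}$. Testing (23) with $E\phi$ shows $\|\hat\mu\|_{H^{-t}}\lesssim\|\hat u\|_{\mathcal H}$. With (19),

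$$\|\hat\mu\|_{H^{-t}}+\|\tilde\mu\|_{H^{-t}}\lesssim h^{-t}\mathcal M.\tag{24}$$

**Step 2: extending the difference.** Define on $\mathbb T$

$$\tilde u=\mathcal L^{-1}\big(\tilde q-E\Phi(\hat u)\big),\qquad v=\mathcal LE(\hat u-\tilde u).$$

In $\Omega$ we have $v=\hat q-\tilde q$ and

$$\hat u-\tilde u=(\hat u-u_0)-\mathcal L^{-1}\big[\tilde q-q_0-E(\Phi(\hat u)-\Phi(u_0))\big].$$

Thus (21) and (22) give $\|v\|_{L^2}\preceq\mathcal M$. Also (19) and (20) give $h^t\|v\|_{H^t}\lesssim\mathcal M$. Therefore

$$\|v\|_+\preceq\mathcal M.\tag{25}$$

**Step 3: the equation for $v$.** Since $\tau$ is an integer, $B$ is a differential operator. Hence $\mathcal L^*Pv=B\hat u-B\tilde u$ in $\Omega$. There, (23) gives $B\hat u=\mathcal L^*\hat\mu+\Phi'(\hat u)\hat\mu$, while $B\tilde u=\mathcal L^*(\tilde\mu-PE\Phi(\hat u))$. Set

$$W=PE\Phi(\hat u)+(\mathcal L^*)^{-1}\big(\Phi'(\hat u)\hat\mu\big),\qquad Y=Pv+\tilde\mu-\hat\mu-W.$$

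Then $\mathcal L^*Y=0$ in $\Omega$. By (20), (24) and (25),

$$\|W\|_{H^{2-t}}+\|Y\|_{H^{-t}}\preceq h^{-t}\mathcal M.\tag{26}$$

For $\lambda>0$, we have $h^{2t}(\tilde\mu-\hat\mu)=\nu v$ in $\Omega$. Multiplying the definition of $Y$ by $h^{2t}\zeta_h$ gives

$$\zeta_hv=C\big(h^{2t}\zeta_hY+h^{2t}\zeta_hW+[P_h,\zeta_h]v\big).\tag{27}$$

For $\lambda=0$, the function $\zeta_hv$ vanishes at all design points, so (27) follows from (16).

**Step 4: weighted bounds.** On the support of $\zeta_h$ we have $\omega^2\lesssim(b/h)^t$, since $t\ge2$. Lemma 5 and (26) give

$$\|\omega^2h^{2t}\zeta_hY\|_-\lesssim h^t\|b^tY\|_{L^2(\Omega)}\preceq\mathcal M.$$

The multiplier $\omega^2\zeta_h$ has norm $\lesssim h^{-2}$, and $\|W\|_-\le h^{2-t}\|W\|_{H^{2-t}}$. Hence

$$\|\omega^2h^{2t}\zeta_hW\|_-\lesssim h^t\|W\|_{H^{2-t}}\preceq\mathcal M.$$

The block $(k,l)$ of $[P_h,\zeta_h]$ vanishes if $\zeta_h$ equals the same constant on both cells. Otherwise $\omega_k\lesssim\langle k-l\rangle$. By (4),

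$$\omega_k^2\,\big|[P_h,\zeta_h]\big|_{kl}\lesssim\langle k-l\rangle^{2-d-2t},$$

which is summable. So $\|\omega^2[P_h,\zeta_h]v\|_-\lesssim\|v\|_+\preceq\mathcal M$.

Apply Lemma 1 to (27), with $a=2$ and $\epsilon=0$. This gives $\|\omega^2\zeta_hv\|_{L^2}\preceq\mathcal M$. Finally, $\omega^2(1-\zeta_h)$ is bounded on $\Omega$, so (25) controls the remaining part. ∎

### C.3 Conclusion of the proof

Put $\rho=\tilde q-q^*$. Since either $V=0$ or $u_0=u^*$,

$$(\mathcal D+V)(\hat u-u^*)=v+\rho\quad\text{in }\Omega.$$

By (17) and (21), the trace of $\hat u-u^*$ has norm $\preceq h\mathcal M$ in $H^{1/2}(\partial\Omega)$, and $\preceq h^{3/2}\mathcal M$ in $L^2(\partial\Omega)$.

**The $H^1$ error.** Hardy's inequality and Proposition 6 give $\|v\|_{H^{-1}(\Omega)}\lesssim\|bv\|_{L^2(\Omega)}\preceq h\mathcal M$. By (R2),

$$\|\hat u-u^*\|_{H^1(\Omega)}\lesssim\|\rho\|_{H^{-1}}+hR^c\mathcal M.$$

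Now (15) and (18) give the bound on $\operatorname{err}_1$.

**The $L^2$ error.** Let $\phi\in H^2\cap H_0^1(\Omega)$ with $\|\phi\|_{H^2}\le1$. The trace theorem on level sets of $b$, followed by Poincaré's inequality, gives

$$\|\nabla\phi\|_{L^2(\{0<b<\ell\})}\lesssim\ell^{1/2},\qquad\|\phi\|_{L^2(\{0<b<\ell\})}\lesssim\ell^{3/2}.\tag{28}$$

Summing over the layers $\ell=2^ih$ gives $\|\omega^{-2}\phi\|_{L^2(\Omega)}\lesssim h^{3/2}$. By Proposition 6, $|\int_\Omega v\phi|\preceq h^{3/2}\mathcal M$.

Extend $\phi$ by zero. For $\ell\le1$, (28) implies $\|(1-\zeta_\ell)\phi\|_{L^2}\lesssim\ell^{3/2}$ and $\|\zeta_\ell\phi\|_{H^2}\lesssim\ell^{-1/2}$. Taking $\ell=2^{-i}$, the $i$th dyadic Fourier block of $\phi$ has $L^2$ norm $\lesssim2^{-3i/2}$. Let $\rho_i$ be the corresponding blocks of $\rho$. Then (R2) yields

$$\|\hat u-u^*\|_{L^2(\Omega)}\lesssim\sum_{i\ge0}2^{-3i/2}\|\rho_i\|_{L^2}+h^{3/2}R^c\mathcal M.$$

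If $d=2$, the sum is $\lesssim\|\rho\|_{H^{-5/4}}$. We have $g_{5/4}=h\asymp m^{-1/2}$, and $h^{3/2}(\log m)^c\lesssim h$.

If $d\ge3$, splitting at $2^i=1/h$ bounds the sum by a constant times

$$\sqrt{\log m}\,\|\rho\|_{H^{-3/2}}+h^{3/2}\|\rho\|_{L^2},$$

and $g_{3/2}\le h^{3/2}\sqrt{\log m}$.

In both cases, (15) and (18) give the bound on $\operatorname{err}_0$. ∎

## Appendix D. Proof of Theorem 2

Let $G$ be the solution operator of $\mathcal D$ with zero boundary values. Divide a fixed cube compactly contained in $\Omega$ into $N$ congruent cubes, with $2m\le N\lesssim m$. In each, place a rescaled copy $f_i$ of a fixed nonnegative smooth bump, with height $c_1h^{s-2}$.

Disjointness of the supports and the interpolation inequality give $\|\sum\varepsilon_if_i\|_{H^{s-2}}\lesssim c_1$ whenever $|\varepsilon_i|\le1$. For small $c_1$, elliptic regularity then gives $G\sum\varepsilon_if_i\in\mathcal U_s$.

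Fix $\phi\in C_c^\infty(\Omega)$ equal to one on the large cube. For $f$ supported in that cube,

$$\Big|\int f\Big|=\Big|\int Gf\,\mathcal D^*\phi\Big|\lesssim\|Gf\|_{L^2(\Omega)}.\tag{29}$$

**Deterministic solvers.** Run the solver on the zero source. At least $N/2$ bumps vanish at all its queries. Let $f$ be their sum. The solver returns the same answer for $f$ and $-f$. By (29), one of the two errors is at least $\|Gf\|_{L^2(\Omega)}\gtrsim h^{s-2}$.

**Randomized solvers.** Take independent uniform signs $\varepsilon_i$. Condition on the solver's internal randomness and on the answers it receives. The signs of the unobserved bumps remain independent and uniform, and there are at least $N/2$ of them. The mean square error, averaged over signs, is therefore at least $\frac N2\min_i\|Gf_i\|_{H^k(\Omega)}^2$.

By (29), $\|Gf_i\|_{H^k(\Omega)}\gtrsim h^{s-2+d}$. Integration by parts also gives $\|f_i\|_{L^2}^2\lesssim\|Gf_i\|_{H^k(\Omega)}\|f_i\|_{H^{2-k}}$, so $\|Gf_i\|_{H^k(\Omega)}\gtrsim h^{s-k+d/2}$. These two bounds prove the claim.

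**Noise.** A randomized solver can simulate the noise, so the preceding bound persists. Next compare the sources $\pm c_2\sigma m^{-1/2}\phi$, with $c_2$ small. By the chain rule, the Kullback–Leibler divergence between the two laws of the observations is at most $2c_2^2\|\phi\|_\infty^2$. The two solutions are at distance $\asymp\sigma m^{-1/2}$. Le Cam's two-point bound concludes the proof. ∎

## Appendix E. Useful results

**(R1) Sampling inequality** (Arcangéli et al., 2007, Theorem 4.1). Let $U\subset\mathbb R^k$ be a bounded Lipschitz domain and $r>k/2$. If a finite set $X\subset\overline U$ has sufficiently small fill distance $h_X=\sup_{y\in U}\operatorname{dist}(y,X)$, then

$$\|f\|_{L^2(U)}^2\lesssim h_X^{2r}|f|_{H^r(U)}^2+h_X^k\sum_{x\in X}f(x)^2.$$

With the full $H^r$ norm on the right, no smallness condition is needed. Through charts, this version also holds on $\partial\Omega$, with $k=d-1$.

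**(R2) Elliptic estimates** (Evans, 2010, Chapter 6; Shubin, 2001, Chapter I). Under Assumption 1, $G:H^r(\Omega)\to H^{r+2}(\Omega)$ is bounded for $r\ge0$. Suppose that $V=0$, or that $\mathcal D$ is coercive and $0\le V\le V_0$. For $u\in H^2(\Omega)$ and $f=(\mathcal D+V)u$, uniformly in such $V$,

$$\|u\|_{H^k(\Omega)}\lesssim\|f\|_{H^{k-2}(\Omega)}+\|u\|_{H^{k-1/2}(\partial\Omega)}\quad(k=1,2),\qquad\|u\|_{L^2(\Omega)}\lesssim\sup_\phi\int_\Omega f\phi+\|u\|_{L^2(\partial\Omega)}.$$

The supremum is over the unit ball of $H^2\cap H_0^1(\Omega)$. The last estimate is Green's formula applied to the solution of $(\mathcal D^*+V)\phi=u$.

Distributional solutions of a homogeneous elliptic equation on a doubled unit ball $2O$ satisfy $\|Y\|_{L^2(O)}\lesssim\|Y\|_{H^{-t}(2O)}$. This is uniform over uniformly elliptic operators with coefficients bounded in $C^\infty$.

**(R3) Pseudodifferential operators** (Shubin, 2001, Chapter I; Stein, 1993, Chapter VI). On $\mathbb T$, the inverse of an invertible second-order elliptic operator is pseudodifferential of order $-2$. Orders add under composition, and commutation with $\partial_i$ preserves the order. An operator of order $r$ maps $H^a$ to $H^{a-r}$. If $r>0$, its kernel is $O(|x-y|^{-d-r})$ off the diagonal.

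**(R4) Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1, applied coordinatewise). Let $X$ be a square-integrable, Hilbert-valued function of independent variables. If $X^{(j)}$ does not depend on the $j$th variable, then $\mathbb E\|X-\mathbb EX\|^2\le\sum_j\mathbb E\|X-X^{(j)}\|^2$.

**(R5) Sobolev spaces** (Stein, 1970, Chapter VI; Evans, 2010, Chapter 5; Taylor, 2011, Chapter 13).

- There is one linear extension operator $E:H^r(\Omega)\to H^r(\mathbb R^d)$ for all $r\ge0$. After a fixed cutoff, its values are supported in $(0,1)^d$ and can be viewed on $\mathbb T$.
- The trace inequality $\|f\|_{L^2(\partial\Omega)}^2\lesssim\|f\|_{L^2(\Omega)}\|f\|_{H^1(\Omega)}$ holds.
- For $f\in H_0^1(\Omega)$, Hardy's inequality gives $\|f/b\|_{L^2(\Omega)}\lesssim\|f\|_{H^1(\Omega)}$.
- Since $\tau>d/2$, elements of $H^\tau$ are multipliers on $H^k$ for $0\le k\le\tau$. Composition with a smooth function preserves bounded subsets of $H^\tau(\Omega)$.
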